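\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\GB}{G_{\text{Bethe}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sp}{S_{\text{post}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Coupled Belief Propagation Finds the Global Bethe Optimum\\ on Graphs with Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a ferromagnetic Ising model with pairwise interactions, belief propagation started from all-one messages reaches the global optimum of the Bethe free energy. For three-spin interactions, Chen and Vasal obtained optimality only within a restricted set of messages. In this paper, we solve the global problem for all ferromagnetic Ising models on graphs with motifs. We show that the all-one initialization can miss the optimum by an amount linear in the size $N$ of the graph. We then give a spatially coupled form of generalized belief propagation that computes the global optimum with error $O(N/\sqrt t)$ in $t$ rounds. The constant does not depend on the couplings, the fields, the degrees or the motifs. For motifs of bounded size, this is a deterministic fully polynomial-time approximation scheme for the Bethe partition function. It also supplies an initialization from which ordinary generalized belief propagation converges to a nearly optimal fixed point, and to an exactly optimal one once $t$ is large enough.
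\end{abstract}

\section{Introduction}
A Markov random field describes a high dimensional distribution through interactions among small groups of variables. For binary spins $X\in\{\pm1\}^n$, a basic example is the Ising model with higher order interactions,
\begin{equation}
\mathbb P(X=x)=\frac1Z\exp\Big(\sum_i h_ix_i+\sum_S J_S\,x_S\Big),\qquad x_S=\prod_{i\in S}x_i .
\end{equation}
Here $S$ runs over edges, triangles and other sets of spins, and the temperature is absorbed into the fields $h_i$ and the couplings $J_S$.

Exact computation of the partition function $Z$ is intractable in general. Variational methods replace it by an optimization problem, most often the maximization of the Bethe free energy over locally consistent beliefs. Belief propagation (BP) \cite{pearl} is the standard heuristic for this problem, and its generalization to motifs \cite{yoon} treats each triangle, clique or short loop as a single factor. Since the Bethe free energy is not concave, BP may stop at a fixed point that is far from optimal. We ask whether message passing can nevertheless find the global optimum when all interactions are ferromagnetic.

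\medskip
\noindent\textbf{Related work and our contribution}

\medskip
Yedidia, Freeman and Weiss \cite{yedidia} identify BP fixed points with stationary points of the Bethe free energy. For pairwise ferromagnets with $m$ edges, Koehler \cite{koehler} proves that $t$ steps of BP from all-one messages give the global optimum up to $\sqrt{8mn(1+\|J\|_\infty)/t}$. Weller and Jebara \cite{weller} give a fully polynomial-time approximation scheme (FPTAS) for attractive binary pairwise models by graph cuts. The first argument uses concavity of the BP update and the second uses log-supermodularity of the factors. The triangle factor $e^{Jx_ix_jx_k}$ has neither property.

Our starting point is the main theorem of Chen and Vasal \cite[Theorem 1]{chen}, which concerns three-spin interactions. It assumes that there is a fixed point whose messages all lie above a threshold $x^*$. It concludes that BP from all-one messages converges to the largest fixed point, and that this point maximizes the dual Bethe free energy among the post-fixpoints above $x^*$. This does not imply the global optimality announced in their abstract. Three-spin ferromagnets are known in physics to have a first order transition with a metastable magnetized state \cite{franz}, and Proposition~\ref{prop:example} turns this into an explicit counterexample.

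To escape metastable states we use spatial coupling, an idea from coding theory whose effect was established by Kudekar, Richardson and Urbanke \cite{kru}. Takeuchi, Tanaka and Kawabata \cite{takeuchi} explain it in a scalar continuum model through a conservation law along the chain. Yedla, Jian, Nguyen and Pfister show that a coupled scalar recursion selects the optimum of its potential \cite{yedla-scalar}. They also treat vector recursions made of gradient maps, in the case where the optimum is the known fixed point $\zero$, with a coupling width that grows with the dimension \cite{yedla-vector}. We borrow the chain of copies, the coupled potential and the idea of a conservation law from these works. The use of post-fixpoints and of the sign of the gradient comes from \cite{koehler,chen}.

In this paper, we allow arbitrary motifs with arbitrary ferromagnetic interactions inside them, and we assume nothing about the fixed points. Let $N$ be the number of spin--motif incidences. Theorem~\ref{thm:main} shows that $K^2$ rounds of a coupled BP compute the maximum of the Bethe free energy over \emph{all} locally consistent beliefs up to $18N/K$. It also yields an initialization from which ordinary generalized BP converges to a fixed point within $26N/K$ of the maximum, and to a global maximizer when $K$ is large. Thus Koehler's rate in the number of rounds extends to interactions of every order, with no dependence on the temperature. The price is that each message becomes a vector of $K^2$ numbers. The main new step is Lemma~\ref{lem:path}, which certifies the global optimality of an unknown, high dimensional point by a condition checked separately on each incidence.

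\section{Ferromagnetic Models on Graphs with Motifs}
A graph with motifs has spins $1,\dots,n$ and a finite family of motifs. We write $a$ both for a motif and for its nonempty set of spins. Motifs may overlap arbitrarily. Spin $i$ lies in $q_i\ge1$ motifs. An \emph{incidence} is a pair $e=(i,a)$ with $i\in a$, and $N=\sum_a|a|$ is the number of incidences. The joint distribution is
\begin{equation}\label{eq:model}
\mathbb P(X=x)=\frac1Z\prod_i e^{h_ix_i}\prod_a\psi_a(x_{|a}),\qquad
\psi_a(x)=\exp\Big(\sum_{S\subseteq a}J_{a,S}\,x_S\Big).
\end{equation}

\begin{definition}
The model \eqref{eq:model} is ferromagnetic when all the real numbers $h_i$ and $J_{a,S}$ are nonnegative.
\end{definition}

All models below are ferromagnetic. The model of \cite{chen} is the case where each motif is a triangle with $\psi_a=e^{J_{ijk}x_ix_jx_k}$.

Each incidence $e=(i,a)$ carries a message $\nu_e\in[0,1]$ from $i$ to $a$ and a message $\rho_e\in[0,1]$ from $a$ to $i$. They stand for the functions
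\[
\pi_e(x_i)=\frac{1+\nu_ex_i}{2},\qquad \mu_e(+1)=1,\quad \mu_e(-1)=1-\rho_e .
\]
We write $z=(\nu,\rho)\in Q=[0,1]^{2N}$. Inequalities, positive parts, minima $\wedge$ and maxima $\vee$ of vectors are taken coordinate-wise. For $e=(i,a)$, let
\[
\omega_e(\rho)=e^{-2h_i}\prod_{b\ni i,\ b\ne a}(1-\rho_{(i,b)}),\qquad
Z_e^{\pm}(\nu)=\sum_{x\in\{\pm1\}^a:\ x_i=\pm1}\psi_a(x)\prod_{j\in a\setminus i}\pi_{(j,a)}(x_j)>0 .
\]
Generalized BP is the iteration of the map
\begin{equation}\label{eq:bp}
\phi(\nu,\rho)=\big(f(\rho),g(\nu)\big),\qquad
f_e=\frac{1-\omega_e}{1+\omega_e},\qquad g_e=1-\frac{Z_e^-}{Z_e^+}.
\end{equation}
A \emph{fixed point} always means a fixed point of $\phi$ in $Q$. In terms of the effective field $u_e=\frac12\log(Z_e^+/Z_e^-)$, we have
\begin{equation}\label{eq:fields}
g_e(\nu)=1-e^{-2u_e(\nu)},\qquad
f_{(i,a)}(g(\nu))=\tanh\Big(h_i+\sum_{b\ni i,\ b\neq a}u_{(i,b)}(\nu)\Big).
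\end{equation}
For a three-spin factor on $a=\{i,j,k\}$, we get $\tanh u_{(i,a)}=\tanh(J_{ijk})\nu_{(j,a)}\nu_{(k,a)}$. So $f\circ g$, which is two steps of $\phi$, is the update of \cite{chen}.

\begin{lemma}\label{lem:mono}
The map $\phi$ sends $Q$ into $Q$ and is nondecreasing. Each $u_e$ is nonnegative and nondecreasing.
\end{lemma}
\begin{proof}
The claim for $f$ is clear. For $g$ we use the Griffiths--Kelly--Sherman inequalities \cite{ks}: under a distribution proportional to $\exp(\sum_SJ_Sx_S)$ with all $J_S\ge0$, one has $\E X_S\ge0$ and $\mathrm{Cov}(X_S,X_T)\ge0$ for all $S,T$. If $\nu_{(j,a)}=\tanh\lambda_j$ with $\lambda_j\ge0$, then $\tanh u_{(i,a)}$ is the mean of $X_i$ under the distribution proportional to $\psi_a(x)\exp(\sum_{j\ne i}\lambda_jx_j)$. This mean is nonnegative, and its derivative in $\lambda_j$ is $\mathrm{Cov}(X_i,X_j)\ge0$. Messages equal to $1$ are covered by continuity. Now apply \eqref{eq:fields}.
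\end{proof}

\section{Bethe Free Energy of Models with Motifs}
A family $P$ of distributions $P_i$ on $\{\pm1\}$ and $P_a$ on $\{\pm1\}^a$ is \emph{locally consistent} if $P_i$ is the marginal of $P_a$ whenever $i\in a$. With $H$ denoting entropy, its Bethe free energy is
\begin{equation}
\GB(P)=\sum_a\big(\E_{P_a}\log\psi_a+H(P_a)\big)+\sum_i\big(h_i\E_{P_i}X_i-(q_i-1)H(P_i)\big).
\end{equation}
Let $\OPT$ be the maximum of $\GB$ over all locally consistent $P$. The Bethe partition function is $e^{\OPT}$.

The \emph{dual Bethe free energy} is the smooth function on $Q$ given by
\begin{equation}\label{eq:dual}
G^*(\nu,\rho)=\sum_i\log Z_i(\rho)+\sum_a\log Z_a(\nu)-\sum_e c(\nu_e,\rho_e),
\end{equation}
where
\[
Z_i=\sum_{x_i}e^{h_ix_i}\prod_{a\ni i}\mu_{(i,a)}(x_i),\qquad
Z_a=\sum_{x}\psi_a(x)\prod_{i\in a}\pi_{(i,a)}(x_i),\qquad
c(v,r)=\log\Big(1-\frac{r(1-v)}2\Big).
\]
Note that $e^{c(\nu_e,\rho_e)}=\sum_{x_i}\pi_e(x_i)\mu_e(x_i)$. For triangles, substituting $\rho=g(\nu)$ gives the expression in \cite[Lemma 1]{chen}, except that each triangle term has coefficient $2$ rather than the printed $1$. We use no lemma of \cite{chen}.

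We write $A=\nabla_\rho G^*$ and $B=\nabla_\nu G^*$. The next lemma describes this gradient. Its part (iii) is the reason for our normalization of the messages.

\begin{lemma}\label{lem:grad}
We have $A_e=\alpha(\nu_e,\rho_e,f_e(\rho))$ and $B_e=\beta(\nu_e,\rho_e,g_e(\nu))$, where the functions $\alpha(v,r,p)$ and $\beta(v,r,p)$ satisfy the following on $[0,1]^3$.
\begin{enumerate}
\item[(i)] $|\alpha|,|\beta|\le1$. Moreover $\alpha=\kappa(p-v)$ and $\beta=\kappa'(p-r)$ for some $\kappa,\kappa'\in[\frac12,2]$ depending on $(v,r,p)$.
\item[(ii)] The derivatives $\partial_p\alpha$, $-\partial_v\alpha$, $\partial_p\beta$, $-\partial_r\beta$ lie in $[\frac12,2]$, and $|\partial_r\alpha|,|\partial_v\beta|\le1$.
\item[(iii)] $\partial_r\alpha\ge0$ if $p\ge v$, and $\partial_v\beta\ge0$ if $p\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $e=(i,a)$, we have $Z_i=e^{h_i}(1+\omega_e)\,e^{c(f_e,\rho_e)}$ and $Z_a=Z_e^+\,e^{c(\nu_e,g_e)}$. Here $\omega_e,f_e$ do not depend on $\rho_e$, and $Z_e^+,g_e$ do not depend on $\nu_e$. So the formulas hold with
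\[
\alpha(v,r,p)=c_2(p,r)-c_2(v,r),\qquad \beta(v,r,p)=c_1(v,p)-c_1(v,r),
\]
where subscripts denote partial derivatives. With $D=2-r(1-v)\in[1,2]$,
\[
c_1=\frac rD\in[0,1],\quad c_2=-\frac{1-v}D\in[-1,0],\quad c_{12}=\frac2{D^2}\in[\tfrac12,2],\quad c_{11}=-c_1^2,\quad c_{22}=-c_2^2 .
\]
In particular $\partial_r\alpha=c_2(v,r)^2-c_2(p,r)^2$ and $\partial_v\beta=c_1(v,r)^2-c_1(v,p)^2$. Parts (i) and (ii) follow. For (iii), note that $c_2(v,r)\le c_2(p,r)\le0$ if $p\ge v$, and $0\le c_1(v,p)\le c_1(v,r)$ if $p\le r$.
\end{proof}

To a fixed point $z$ we attach the beliefs $P^z$ given by
\[
P_i^z=\frac{e^{h_ix_i}}{Z_i}\prod_{a\ni i}\mu_{(i,a)},\qquad P_a^z=\frac{\psi_a}{Z_a}\prod_{i\in a}\pi_{(i,a)} .
\]
Part (a) of the next lemma is standard \cite{yedidia}. Part (b) says that nothing is lost by using only nonnegative messages.

\begin{lemma}\label{lem:opt}
(a) If $z$ is a fixed point, then $P^z$ is locally consistent and $\GB(P^z)=G^*(z)$.
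(b) There is a fixed point $z$ with $G^*(z)=\OPT$.
\end{lemma}
\begin{proof}
(a) At a fixed point all messages are less than $1$ by \eqref{eq:fields}, so $\pi_e,\mu_e>0$. By \eqref{eq:bp}, for $e=(i,a)$ both $P_i^z$ and the marginal of $P_a^z$ at $i$ equal $\pi_e\mu_e/e^{c(\nu_e,\rho_e)}$. This proves consistency. Taking logarithms and expectations in the three formulas for the beliefs gives
\begin{align*}
\E\log\psi_a+H(P^z_a)&=\log Z_a-\textstyle\sum_{i\in a}\E\log\pi_{(i,a)},\\
h_i\E X_i+H(P^z_i)&=\log Z_i-\textstyle\sum_{a\ni i}\E\log\mu_{(i,a)},\\
-H(P^z_i)&=\E\log\pi_e+\E\log\mu_e-c(\nu_e,\rho_e).
\end{align*}
Summing these over motifs, spins and incidences respectively proves (a).

(b) Suppose first that all $h_i>0$. Let $\Lambda_a(\lambda)=\log\sum_x\psi_a(x)e^{\lambda\cdot x}$, and for $m\in(-1,1)^n$ define
\begin{equation}\label{eq:W}
W(m)=\sum_a\min_{\lambda\in[0,\infty)^a}\Big(\Lambda_a(\lambda)-\sum_{i\in a}\lambda_im_i\Big)+\sum_i\big(h_im_i-(q_i-1)\mathsf H(m_i)\big),
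\end{equation}
where $\mathsf H(m_i)$ is the entropy of a spin with mean $m_i$. Each function being minimized is strictly convex and is at least $\log\psi_a(\one)+\sum_i(1-m_i)\lambda_i$. So it has a unique minimizer $(\lambda_{(i,a)})_{i\in a}$. By convex duality, the minimum is differentiable in $m$, with partial derivatives $-\lambda_{(i,a)}$.

Let $P$ be locally consistent with means $m^P\in(-1,1)^n$, and choose signs $\sigma_i$ with $\sigma_im_i^P=|m_i^P|$. Expanding $\psi_a=\prod_S(\cosh J_{a,S}+x_S\sinh J_{a,S})$ gives $\psi_a=\sum_S\hat\psi_a(S)x_S$ with $\hat\psi_a\ge0$. Thus
\[
e^{\Lambda_a(\lambda)}=2^{|a|}\sum_{S\subseteq a}\hat\psi_a(S)\prod_{i\in S}\sinh\lambda_i\prod_{i\in a\setminus S}\cosh\lambda_i .
\]
For $\lambda\ge0$, the Gibbs variational principle and this formula give
\[
\E_{P_a}\log\psi_a+H(P_a)+\sum_{i\in a}\lambda_i|m^P_i|\le\Lambda_a\big((\sigma_i\lambda_i)_i\big)\le\Lambda_a(\lambda).
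\]
Hence $\GB(P)\le W(|m^P|)$.

Choose $Y$ with $\tanh Y\ge|m_i^P|$ and $Y>h_i+\sum_{a\ni i}u_{(i,a)}(\one)$ for all $i$. Let $m$ maximize $W$ on $[0,\tanh Y]^n$, and write $m_i=\tanh\ell_i$. Let $\lambda_e$ be the minimizers in \eqref{eq:W} at $m$, and put $\nu_e=\tanh\lambda_e$ and $u_e=u_e(\nu)\ge0$. For $e=(i,a)$ we have $\partial_i\Lambda_a=\tanh(\lambda_e+u_e)$. So the optimality conditions say that $\lambda_e+u_e\ge\ell_i$, with equality if $\lambda_e>0$. That is, $\lambda_e=\ell_i-\min(\ell_i,u_e)$. Since $\mathsf H'(m_i)=-\ell_i$,
\[
\frac{\partial W}{\partial m_i}=h_i+(q_i-1)\ell_i-\sum_{a\ni i}\lambda_{(i,a)}=h_i-\ell_i+\sum_{a\ni i}\min(\ell_i,u_{(i,a)}).
\]
This is positive if $\ell_i=0$ and negative if $\ell_i=Y$. So $m$ is interior and the derivative vanishes. As $h_i>0$, each minimum in the last sum is then smaller than $\ell_i$, and therefore equals $u_{(i,a)}$. We obtain
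\[
\lambda_{(i,a)}+u_{(i,a)}=\ell_i,\qquad \lambda_{(i,a)}=h_i+\sum_{b\ni i,\ b\ne a}u_{(i,b)} .
\]
By \eqref{eq:fields}, $z=(\nu,g(\nu))$ is a fixed point, and $P^z$ has means $m$. Since $P_a^z\propto\psi_a(x)\exp(\sum_i\lambda_{(i,a)}x_i)$, the minimum for $a$ in \eqref{eq:W} equals $\E_{P_a^z}\log\psi_a+H(P_a^z)$. Therefore
\[
\GB(P)\le W(m)=\GB(P^z)=G^*(z).
\]
The families $P$ with means in $(-1,1)^n$ are dense among the locally consistent ones, and the set of fixed points is compact. Together with (a), this proves (b) for positive fields.

In general, add $\delta>0$ to every field, which changes $\OPT$ by at most $n\delta$. Take a subsequential limit of optimal fixed points as $\delta\to0$. Since $\phi$ and $G^*$ are jointly continuous in $(z,h)$, the limit is a fixed point of value $\OPT$.
\end{proof}

\section{Optimization Landscape}
By Lemma~\ref{lem:mono}, BP from $\one$ decreases to the largest fixed point, and BP from $\zero$ increases to the smallest one. We first show that both can be far from optimal.

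\begin{proposition}\label{prop:example}
Let $h=0$, and let every motif be a triangle with $\psi_a=e^{Jx_ix_jx_k}$, where $\theta=\tanh J\ge4\sqrt3/9$. Let $s\in[1/\sqrt3,1)$ solve $\theta=(1+s^2)^2/(4s)$.
\begin{enumerate}
\item[(a)] If all $q_i=3$, as in the Fano plane, the largest fixed point $z$ has $\nu_e=2s/(1+s^2)$, and
\[
\OPT-G^*(z)\ge n\log\frac{1+3s^2}{(1+s^2)^2}>0 .
\]
\item[(b)] If all $q_i=4$, as in the affine plane of order three, the smallest fixed point is $\zero$, and
\[
\OPT-G^*(\zero)\ge n\big(\tfrac43\log(1+\theta)-\log2\big)>0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The iterates from $\one$ are the same on every incidence, and so is their limit. By \eqref{eq:fields}, such a symmetric point with $s=\tanh u_e$ is fixed exactly when $\rho_e=2s/(1+s)$, $\nu_e=2s/(1+s^2)$ and $s=\theta\nu_e^2$. So $s=0$ or $\theta=(1+s^2)^2/(4s)$. The last function increases from $4\sqrt3/9$ to $1$ on $[1/\sqrt3,1]$, so the largest solution is the stated one. There we have
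\[
Z_i=\frac{2(1+3s^2)}{(1+s)^3},\quad Z_a=(1+s\nu_e)\cosh J,\quad e^{c(\nu_e,\rho_e)}=\frac{1+s\nu_e}{1+s},\quad 1+s\nu_e=\frac{1+3s^2}{1+s^2}.
\]
There are $n$ triangles and $3n$ incidences, so $G^*(z)=n\log(2\cosh J)+n\log\frac{(1+s^2)^2}{1+3s^2}$. The fixed point $\zero$ has value $n\log(2\cosh J)\le\OPT$.

(b) Here $\zero$ is a fixed point of value $n\log2+\frac{4n}3\log\cosh J$. The beliefs concentrated on the all-plus configuration have value $\frac{4n}3J$. Finally, $e^J/\cosh J=1+\theta$ and $(1+\theta)^4>(7/4)^4>8$.
\end{proof}

At $\theta=4\sqrt3/9$, the loss in (a) is at least $n\log(9/8)$. As $J\to\infty$, the suboptimal messages tend to $1$, so no fixed threshold $x^*<1$ restores global optimality. On a disjoint union of the two examples, both extreme fixed points are suboptimal. An algorithm must therefore look between them.

Define the set of \emph{post-fixpoints} and the \emph{upper residual} by
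\[
\Sp=\{z\in Q: z\le\phi(z)\},\qquad R(z)=\big\|(\phi(z)-z)_+\big\|_1 .
\]
For $\delta>0$, one step of \emph{rounded descent} simultaneously replaces each coordinate $z_j$ with $\phi_j(z)<z_j$ by $\delta\lfloor\phi_j(z)/\delta\rfloor$. The other coordinates stay as they are. The procedure stops when it reaches $\Sp$.

\begin{lemma}\label{lem:descent}
\begin{enumerate}
\item[(a)] If $z\in\Sp$, the iterates $\phi^j(z)$ increase to a fixed point, and $G^*(\phi^j(z))$ is nondecreasing in $j$.
\item[(b)] From any $z\in Q$, rounded descent stops within $2N(1+1/\delta)$ steps. Its output $z^\circ\in\Sp$ satisfies $z^\circ\le z$ and $G^*(z^\circ)\ge G^*(z)-2R(z)-4N\delta$.
\item[(c)] Every $z\in Q$ satisfies $G^*(z)\le\OPT+2R(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:mono}, the iterates increase and stay in $\Sp$. Their limit is fixed by continuity. If $z\le\xi\le\phi(z)$, then $\xi\le\phi(z)\le\phi(\xi)$, so $\nabla G^*(\xi)\ge0$ by Lemma~\ref{lem:grad}(i). Integrating along the segment from $z$ to $\phi(z)$ gives $G^*(\phi(z))\ge G^*(z)$.

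(b) Each step moves some coordinate to a strictly smaller multiple of $\delta$ in $[0,1]$, which bounds the number of steps. Put $d_j=\max\{\delta,\phi_j(z)-z_j\}$. Suppose that the current point $\zeta$ satisfies $\phi(\zeta)-\zeta\le d$, as $z$ does. The next point $\zeta'$ satisfies $\phi(\zeta)-\zeta'\le d$ by construction. So every $\xi$ with $\zeta'\le\xi\le\zeta$ has $\phi(\xi)-\xi\le\phi(\zeta)-\zeta'\le d$. By induction, this bound holds on the whole polygonal path from $z$ to $z^\circ$.

On this path, Lemma~\ref{lem:grad}(i) bounds $A_e$ above by twice the $\nu_e$-coordinate of $d$, and $B_e$ by twice its $\rho_e$-coordinate. Each coordinate of the path decreases, by at most $1$ in total. Hence $G^*$ drops by at most $2\sum_jd_j\le2R(z)+4N\delta$.

(c) By (a) and Lemma~\ref{lem:opt}(a), $G^*(z^\circ)\le\OPT$. Let $\delta\to0$ in (b).
\end{proof}

Next we bound $\OPT$ from above. A \emph{crossing path} is a continuous, piecewise linear, nondecreasing path $\gamma(\tau)=(\nu(\tau),\rho(\tau))$ in $Q$ that has $\nu=\zero$ at its start and $\rho=\one$ at its end. Along it, $\frac{d}{d\tau}G^*(\gamma)=\sum_ew_e$, where
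\[
w_e=A_e(\gamma)\,\dot\rho_e+B_e(\gamma)\,\dot\nu_e .
\]
The \emph{imbalance} of the path is $I(\gamma)=\sum_e\int|w_e|\,d\tau$.

\begin{lemma}\label{lem:path}
Every point $z$ on a crossing path $\gamma$ satisfies
\[
\OPT\le G^*(z)+I(\gamma)+2R(z).
\]
\end{lemma}
\begin{proof}
Extend $\gamma$ by an initial segment from $\zero$ and a final segment to $\one$. On the initial segment $\nu=\zero$, so $A_e\ge0$ and $w_e\ge0$. On the final segment $\rho=\one$, so $B_e\le0$ and $w_e\le0$. Let $z=\gamma(\tau_0)$, and on the extended path put
\[
I^+=\sum_e\int_{\tau\ge\tau_0}(w_e)_+\,d\tau,\qquad I^-=\sum_e\int_{\tau\le\tau_0}(-w_e)_+\,d\tau .
\]
The added segments contribute nothing, so $I^++I^-$ is at most the imbalance of the original path. By Lemma~\ref{lem:opt}(b), there is a fixed point $y$ with $G^*(y)=\OPT$. We move from $y$ to $z$ in three steps.

\emph{Step 1: from $y$ to $y\wedge z$.} For $\tau\ge\tau_0$, the nondecreasing path $\xi(\tau)=y\wedge\gamma(\tau)$ runs from $y\wedge z$ to $y$. Split its parameter range into finitely many intervals on which $\gamma$ is linear and each coordinate of $\xi$ agrees throughout with $\gamma$ or throughout with $y$. On such an interval, consider the contribution of $e$ to $\frac d{d\tau}G^*(\xi)$.
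\begin{itemize}
\item Suppose both coordinates of $e$ agree with $\gamma$. Since $\phi(\xi)\le\phi(\gamma)$, Lemma~\ref{lem:grad}(ii) gives $A_e(\xi)\le A_e(\gamma)$ and $B_e(\xi)\le B_e(\gamma)$. The contribution is at most $w_e$.
\item Suppose the coordinate $\rho_e$ agrees with $y$, so that only $\nu_e$ can move. Since $\phi(\xi)\le\phi(y)=y$, we have $g_e\le\rho_e$ at $\xi$. So $B_e(\xi)\le0$, and the contribution is at most $0$.
\item Suppose the coordinate $\nu_e$ agrees with $y$. In the same way $f_e\le\nu_e$ at $\xi$, so $A_e(\xi)\le0$, and the contribution is at most $0$.
\end{itemize}
Integrating gives $G^*(y)\le G^*(y\wedge z)+I^+$.

\emph{Step 2: from $y\wedge z$ to a post-fixpoint.} We have
\[
\phi(y\wedge z)\le y\wedge\phi(z)\le (y\wedge z)+(\phi(z)-z)_+ ,
\]
so $R(y\wedge z)\le R(z)$. For any $\delta>0$, Lemma~\ref{lem:descent}(b) gives $y'\in\Sp$ with $y'\le z$ and
\[
G^*(y\wedge z)\le G^*(y')+2R(z)+4N\delta .
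\]

\emph{Step 3: from $y'$ to $z$.} For $\tau\le\tau_0$, the nondecreasing path $\xi(\tau)=y'\vee\gamma(\tau)$ runs from $y'$ to $z$. Now $\phi(\xi)\ge\phi(\gamma)$ and $\phi(\xi)\ge\phi(y')\ge y'$. So the three cases of Step 1 hold with $y'$ in place of $y$ and all inequalities reversed. The contribution of $e$ is at least $w_e$ in the first case and at least $0$ in the others. Hence $G^*(y')\le G^*(z)+I^-$.

Combine the three steps and let $\delta\to0$.
\end{proof}

\section{Convergence of Coupled Belief Propagation}
Every $w_e$ vanishes along a solution of the Hamiltonian system $\dot\nu=A$, $\dot\rho=-B$. Our algorithm discretizes this system, imposes the boundary conditions of a crossing path, and solves for $\nu$ and $\rho$ in turn.

\begin{definition}
Fix an integer $K\ge2$, and let $L=K^2$ and $\eta=1/K$. Coupled BP has $L$ layers and starts from $\rho^{k,0}=\one$ for $1\le k\le L$. Round $t\ge1$ consists of the two sweeps
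\begin{align}
\nu^{1,t}&=\zero, & \nu^{k+1,t}&=\nu^{k,t}+\eta\,A(\nu^{k,t},\rho^{k,t-1}) && (k=1,\dots,L),\label{eq:forward}\\
\rho^{L,t}&=\one, & \rho^{k-1,t}&=\rho^{k,t}+\eta\,B(\nu^{k,t},\rho^{k,t}) && (k=L,\dots,2).\label{eq:backward}
\end{align}
The layers are $z^{k,t}=(\nu^{k,t},\rho^{k,t})$ for $1\le k\le L$, and the estimate is $\overline G_t=\frac1L\sum_{k=1}^LG^*(z^{k,t})$.
\end{definition}

The vector $\nu^{L+1,t}$ is used only in the analysis. Note that $A_e$ depends on $\nu$ only through $\nu_e$, and $B_e$ depends on $\rho$ only through $\rho_e$. So each spin can carry out \eqref{eq:forward} from its incoming messages, and each motif can then carry out \eqref{eq:backward}. A round is one exchange of vectors of length $L$ across each incidence.

\begin{lemma}\label{lem:order}
For every $t\ge1$ the following hold.
\begin{enumerate}
\item[(a)] All messages lie in $[0,1]$ and are nondecreasing in $k$. For $k\le L$, we have $\nu^{k,t}\le f(\rho^{k,t-1})$ and $g(\nu^{k,t})\le\rho^{k,t}$.
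\item[(b)] $\rho^{k,t}\le\rho^{k,t-1}$ and $\nu^{k,t+1}\le\nu^{k,t}$ for all $k$.
\item[(c)] $\frac1L\sum_{k=1}^LR(z^{k,t})\le2N/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume that $\rho^{k,t-1}$ lies in $[0,1]^N$ and is nondecreasing in $k$, as it is for $t=1$. Since $\eta\le\frac12$, Lemma~\ref{lem:grad}(i) shows that $\nu_e^{k+1,t}$ is a convex combination of $\nu_e^{k,t}$ and $f_e(\rho^{k,t-1})$. The vectors $f(\rho^{k,t-1})$ are nondecreasing in $k$. Starting from $\nu^{1,t}=\zero$, induction on $k$ gives
\[
\nu^{k,t}\le\nu^{k+1,t}\le f(\rho^{k,t-1}).
\]
Likewise, $\rho_e^{k-1,t}$ is a convex combination of $\rho_e^{k,t}$ and $g_e(\nu^{k,t})$, and $g(\nu^{k,t})$ is nondecreasing in $k$. Starting from $\rho^{L,t}=\one$, downward induction gives
\[
g(\nu^{k-1,t})\le g(\nu^{k,t})\le\rho^{k-1,t}\le\rho^{k,t}.
\]
This completes the induction on $t$.

(b) By (a), we have $A\ge0$ in \eqref{eq:forward} and $B\le0$ in \eqref{eq:backward}. So the sweeps apply the scalar maps
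\[
(v,r,p)\mapsto v+\eta\max\{\alpha,0\},\qquad (v,r,p)\mapsto r+\eta\min\{\beta,0\},
\]
with $p=f_e$ and $p=g_e$ respectively. By Lemma~\ref{lem:grad} and $\eta\le\frac12$, both maps are nondecreasing in each of their three arguments on $[0,1]^3$. By Lemma~\ref{lem:mono} and induction on $k$, the output of each sweep is then a nondecreasing function of its input. Since $\rho^{k,1}\le\one=\rho^{k,0}$, the claim follows by induction on $t$.

(c) As $g(\nu^{k,t})\le\rho^{k,t}$, only the $\nu$-coordinates contribute to $R(z^{k,t})$. By (b) and Lemma~\ref{lem:grad}(i),
\[
\big(f(\rho^{k,t})-\nu^{k,t}\big)_+\le f(\rho^{k,t-1})-\nu^{k,t}\le\frac2\eta\big(\nu^{k+1,t}-\nu^{k,t}\big).
\]
The sum over $k$ and $e$ telescopes to at most $2N/\eta$, and $\eta L=K$.
\end{proof}

By part (a), the polygonal path $\gamma_t$ through $z^{1,t},\dots,z^{L,t}$ is a crossing path.

\begin{lemma}\label{lem:imbalance}
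There is a round $s\in\{1,\dots,L\}$ with $I(\gamma_s)\le13N/K$.
\end{lemma}
\begin{proof}
Fix $t$, $e$ and $k<L$. Parametrize the segment from $z^{k,t}$ to $z^{k+1,t}$ by $[0,1]$. Let $\Delta\nu,\Delta\rho,\Delta f,\Delta g$ be the increments of $\nu_e,\rho_e,f_e,g_e$ over it. These four functions are nondecreasing along the segment. Put $\tilde A=A_e(\nu^{k,t},\rho^{k,t-1})$ and $\tilde B=B_e(z^{k+1,t})$. The sweeps give $\Delta\nu=\eta\tilde A$ and $\Delta\rho=-\eta\tilde B$. Therefore
\[
0\le\Delta\nu,\Delta\rho\le\eta,\qquad \tilde A\,\Delta\rho+\tilde B\,\Delta\nu=0 .
\]
At a point $\xi$ of the segment, it follows that $|w_e|\le\eta|A_e(\xi)-\tilde A|+\eta|B_e(\xi)-\tilde B|$. Let
\[
\chi_e^{k,t}=\big(\rho_e^{k,t-1}-\rho_e^{k,t}\big)+2\big(f_e(\rho^{k,t-1})-f_e(\rho^{k,t})\big).
\]
By Lemmas~\ref{lem:grad}(ii) and \ref{lem:order}(b), $|A_e(z^{k,t})-\tilde A|\le\chi_e^{k,t}$. Using Lemma~\ref{lem:grad}(ii) again,
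\[
|A_e(\xi)-\tilde A|\le2\Delta\nu+\Delta\rho+2\Delta f+\chi_e^{k,t},\qquad
|B_e(\xi)-\tilde B|\le\Delta\nu+2\Delta\rho+2\Delta g .
\]
Each of the four increments sums to at most $1$ over $k$. Hence
\[
I(\gamma_t)\le10\eta N+\eta\sum_e\sum_{k<L}\chi_e^{k,t}.
\]
For fixed $e$ and $k$, the sum of $\chi_e^{k,t}$ over $t$ telescopes to at most $3$. So the average of $I(\gamma_t)$ over $t=1,\dots,L$ is at most $13\eta N$.
\end{proof}

The next lemma carries the guarantee from one good round to all later rounds.

\begin{lemma}\label{lem:potential}
If $1\le s\le t$, then $\overline G_t\ge\overline G_s-N/K$.
\end{lemma}
\begin{proof}
For layers $(\nu^k,\rho^k)_{k\le L}$ with $\nu^1=\zero$ and $\rho^L=\one$, define
\[
\mathcal V=\sum_{k=1}^LG^*(\nu^k,\rho^k)+\frac1\eta\sum_{k=2}^L\nu^k\cdot(\rho^k-\rho^{k-1}).
\]
Let $\mathcal V_t$ be its value after round $t$. By Lemma~\ref{lem:order}(a), $0\le\mathcal V_t/L-\overline G_t\le N/K$. So it suffices to show that $\mathcal V_{t+1}\ge\mathcal V_t$.

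First keep $\rho^k=\rho^{k,t}$, and lower all $\nu^k$ linearly from $\nu^{k,t}$ to $\nu^{k,t+1}$. For $2\le k\le L$, \eqref{eq:backward} gives
\[
\nabla_{\nu^k}\mathcal V=B(\nu^k,\rho^{k,t})-B(\nu^{k,t},\rho^{k,t}).
\]
Let $p=g_e(\nu^{k,t})$, so that $p\le\rho_e^{k,t}$. Parts (ii) and (iii) of Lemma~\ref{lem:grad} give
\[
B_e(\nu^k,\rho^{k,t})\le\beta(\nu_e^k,\rho_e^{k,t},p)\le\beta(\nu_e^{k,t},\rho_e^{k,t},p)=B_e(\nu^{k,t},\rho^{k,t}).
\]
So the gradient is nonpositive, and $\mathcal V$ does not decrease.

Then keep $\nu^k=\nu^{k,t+1}$, and lower all $\rho^k$ linearly from $\rho^{k,t}$ to $\rho^{k,t+1}$. For $1\le k<L$, \eqref{eq:forward} gives
\[
\nabla_{\rho^k}\mathcal V=A(\nu^{k,t+1},\rho^k)-A(\nu^{k,t+1},\rho^{k,t}).
\]
Let $p=f_e(\rho^{k,t})$, so that $p\ge\nu_e^{k,t+1}$. In the same way,
\[
A_e(\nu^{k,t+1},\rho^k)\le\alpha(\nu_e^{k,t+1},\rho_e^k,p)\le\alpha(\nu_e^{k,t+1},\rho_e^{k,t},p)=A_e(\nu^{k,t+1},\rho^{k,t}).
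\]
Again $\mathcal V$ does not decrease.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Run coupled BP with parameter $K\ge2$ on any ferromagnetic Ising model on a graph with motifs. The messages decrease to a limit, and the following hold for every $t\ge K^2$.
\begin{enumerate}
\item[(a)] The estimate satisfies
\[
\OPT-\frac{18N}K\le\overline G_t\le\OPT+\frac{4N}K .
\]
\item[(b)] Choose $k$ to maximize $G^*(z^{k,t})-2R(z^{k,t})$, and let $z^\circ$ be the output of rounded descent from $z^{k,t}$ with $\delta=1/K$. Then generalized BP started at $z^\circ$ increases to a fixed point $z^*$, and for all $j\ge0$,
\[
\OPT-\frac{26N}K\le G^*(\phi^j(z^\circ))\le\GB(P^{z^*})\le\OPT .
\]
\item[(c)] There is $\Gamma>0$, depending only on the model, such that for $K>26N/\Gamma$ the beliefs $P^{z^*}$ maximize $\GB$ over all locally consistent beliefs.
\end{enumerate}
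\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{lem:order}(a) and (b).

(a) Average Lemma~\ref{lem:descent}(c) over the layers of round $t$ and use Lemma~\ref{lem:order}(c). This gives the upper bound. For the lower bound, take the round $s\le K^2$ from Lemma~\ref{lem:imbalance}. Apply Lemma~\ref{lem:path} to each layer $z^{k,s}$ on $\gamma_s$ and average over $k$. By Lemma~\ref{lem:order}(c) and then Lemma~\ref{lem:potential},
\[
\OPT\le\overline G_s+\frac{13N}K+\frac{4N}K\le\overline G_t+\frac{18N}K .
\]

(b) By (a) and Lemma~\ref{lem:order}(c), the average of $G^*-2R$ over the layers is at least $\OPT-22N/K$. The chosen layer does at least as well, so Lemma~\ref{lem:descent}(b) gives $G^*(z^\circ)\ge\OPT-26N/K$. The rest follows from Lemmas~\ref{lem:descent}(a) and \ref{lem:opt}(a).

(c) The map $\phi$ is rational, so its fixed points form a semialgebraic set. Every semialgebraic set is a finite union of connected smooth submanifolds \cite[Section 2.9]{bcr}. By Lemma~\ref{lem:grad}(i), $\nabla G^*$ vanishes at fixed points, so $G^*$ is constant on each of these submanifolds. Thus $G^*$ takes finitely many values at fixed points, and the largest is $\OPT$ by Lemma~\ref{lem:opt}. Let $\Gamma$ be the gap between the two largest values, or any positive number if there is only one. If $K>26N/\Gamma$, then (b) forces $\GB(P^{z^*})=G^*(z^*)=\OPT$.
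\end{proof}

We give no lower bound on $\Gamma$, so part (c) does not claim exact optimization in polynomial time. Part (a) does give an efficient approximation.

\begin{corollary}
Suppose the motifs have bounded size, and let $0<\epsilon<1$. Then $\OPT$ can be computed up to additive error $\epsilon N$ with $O(N/\epsilon^4)$ arithmetic operations, exponentials and logarithms. For rational fields and couplings given in binary, the Bethe partition function has a deterministic FPTAS.
\end{corollary}
\begin{proof}
Take $K=\lceil18/\epsilon\rceil$ and $t=K^2$. There are $O(K^4)$ vector updates. Each costs $O(N)$ operations if the $\omega_e$ are computed from prefix and suffix products. This proves the first claim.

For the second, take $K=\lceil72N/\epsilon\rceil$, so that $|\overline G_t-\OPT|\le\epsilon/4$. It remains to bound the precision. Divide each $\psi_a$ by its maximum $\psi_a(\one)$ and each $Z_i$ by $e^{h_i}$. This shifts $G^*$ by a known rational number and leaves the updates unchanged. The model now enters only through the numbers $e^{-2h_i}$ and $\psi_a(x)/\psi_a(\one)$ in $[0,1]$. All denominators and arguments of logarithms are bounded below by a positive constant, since $Z_e^+,Z_a\ge2^{-|a|}$ and $Z_i\ge1$. Clip the computed values of $g$ and of the messages to $[0,1]$. Then each update, and $G^*$ itself, is $O(N)$-Lipschitz in the maximum norm as a function of the messages and of these numbers. Rounding errors therefore grow by a factor of at most $(2N)^{O(K^4)}$. So $O(K^4\log(2N))$ bits suffice to compute $\overline G_t$ within $\epsilon/4$. The result is the logarithm of a $(1\pm\epsilon)$-approximation of $e^{\OPT}$.
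\end{proof}

\end{document}
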